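# Majorization Certificates for Transient Stability of Droop-Controlled Inverter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith, Jafarpour, and Bullo certify safe resynchronization of a droop-controlled network from its largest nodal frequency deviation. We work in their model, which has first-order dynamics, fixed voltage magnitudes, lossy lines, and line angles within critical arcs. We replace the largest deviation by a family of rank-weighted means of the frequencies. The resulting stability certificate holds whenever theirs does, and on a family of lossless $n$-bus paths it admits disturbances larger by a factor of order $n$. For angle limits strictly inside the critical arcs, we also obtain necessary and sufficient conditions. If the nodal power mismatches have a common sign, the transient respects the limits for all droop coefficients if and only if the static power flow respects them for every choice of slack bus. For lossless networks and arbitrary signs, we find the exact $\ell_1$ radius of disturbances that are safe for all droop coefficients. This radius is computed by two convex programs per line, is at least the smallest spare line capacity, and is within a factor of two of the true radius for any fixed coefficients.

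## I. Introduction

After a fault, an inverter network must return to a common frequency, and it must keep its line flows, frequencies, and injections within limits on the way. A simulation checks one scenario. A direct method aims to cover a whole class of scenarios with one static computation, and its value depends on how much of the true safety margin it retains.

Droop-controlled networks are modeled by inhomogeneous Kuramoto oscillators [2], for which there are several estimates of regions of attraction [3], [4]. Energy and related Lyapunov functions give certificates for lossless networks with inertia [5]. Recently, Chertkov [6] reduced the critical energy of the cohesive region to two convex programs per line. Other work studies the existence and uniqueness of synchronous states [7], [9], and contraction of lossy networks under an angle bound that depends on algebraic connectivity [8].

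The closest work is that of Smith, Jafarpour, and Bullo [1]. They show that the largest frequency deviation cannot increase while line angles are within critical arcs. This yields a set-theoretic certificate [1, Theorem 4] for lossy networks of any topology. However, the largest deviation does not distinguish a disturbance at one bus from equally large disturbances at all buses. The margin certified for a local fault can therefore vanish as the network grows, even when the true margin does not.

We address this by tracking the whole distribution of frequencies, and several existing ideas enter the analysis. Hendrickx and Tsitsiklis [10] proved that geometrically weighted sums of sorted states are monotone in cut-balanced consensus systems. For equal droop coefficients, our Lemma 3 is their result, and for lossless networks it is classical majorization [11]. Coogan [12] studies $\ell_1$ norms of the vector field as Lyapunov functions. The static comparison principle that we use belongs to the theory of M-functions and dissipative flow networks [13], [14], and sign preservation of velocities is standard for cooperative systems [15].

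*Contributions.* Our first contribution is a set-theoretic certificate with a weaker hypothesis than [1, Theorem 4]. It gives bus-by-bus bounds on frequency, power, and ramping that are never worse than those of [1]. When the angle limits are subcritical and the final frequency is nominal, it also gives an energy bound for lossy networks. On a family of lossless paths it certifies disturbances of constant size. On the same family, [1, Theorem 4] certifies only $O(1/n)$ however its invariant set is chosen, and energy sublevel sets certify only $O(1/\sqrt n)$.

Our second contribution is an exact test for one-signed disturbances, such as losses of load or of generation. For subcritical angle limits, in lossy and meshed networks, safety for all droop coefficients is equivalent to $n$ static power flow conditions.

Our third contribution concerns disturbances of arbitrary sign, again with subcritical limits. In lossless networks we determine the exact $\ell_1$ radius that is safe for all droop coefficients. In lossy networks we obtain two-sided bounds, but not an exact value.

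*Organization.* Section II states the model and the problem. Section III presents the Lyapunov functions and the certificate. Section IV treats one-signed disturbances, and Section V quantifies robustness to general disturbances. Technical proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Notation

*Vectors.* For $u\in\mathbb R^n$, let $u^\pm=\max\{\pm u,0\}$ entrywise, and let $\operatorname{osc}(u)=\max_i u_i-\min_i u_i$. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

*Graphs.* The graph $G$ is connected, with $n\ge2$ buses and $m$ lines. The neighbors of bus $i$ form the set $\mathcal N(i)$. A statement about all lines $(i,j)$ includes both orientations. We write $\ell$ for the number of lines in a longest simple path.

*The $n$-torus.* For $\theta\in\mathbb T^n$, let $y_{ij}\in[-\pi,\pi)$ represent $\theta_i-\theta_j$. Given limits $\gamma_{ij}=\gamma_{ji}>0$, let $\Delta(\gamma)$ be the set where $|y_{ij}|<\gamma_{ij}$ on all lines. Define $\bar\Delta(\gamma)$ likewise with non-strict inequalities.

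### B. Model

Following [1], inverters and frequency-dependent loads obey

$$d_i(\dot\theta_i-\omega^*)=p_i^*-p_{e,i}(\theta),\qquad p_{e,i}(\theta)=\sum_{j\in\mathcal N(i)}\big(\tilde a_{ij}+a_{ij}\sin(\theta_i-\theta_j-\phi_{ij})\big).\tag{1}$$

Here $d_i>0$, $a_{ij}>0$, and $|\phi_{ij}|<\pi/2$. Let $D=\operatorname{diag}(d_i)$, and let $d_{\min}$ and $d_{\rm sum}$ be the minimum and the sum of the $d_i$. The phrase "all droop coefficients" means all such $D$, including the entries at loads. The network is *lossless* if $a_{ij}=a_{ji}$ and $\phi_{ij}=0$ on all lines.

The frequency deviation vector is $v(\theta)=D^{-1}(p^*-p_e(\theta))$. Differentiating (1) gives

$$d_i\dot v_i=\sum_{j\in\mathcal N(i)}w_{ij}\,(v_j-v_i),\qquad w_{ij}=a_{ij}\cos(y_{ij}-\phi_{ij}).\tag{2}$$

The critical arc lengths are $\gamma^*_{ij}=\frac\pi2-\max\{|\phi_{ij}|,|\phi_{ji}|\}$. For $\gamma\le\gamma^*$, define the *reciprocity*

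$$\rho=\inf\left\{\frac{a_{ij}\cos(y-\phi_{ij})}{a_{ji}\cos(y+\phi_{ji})}\;:\;(i,j)\text{ a line},\ |y|<\gamma_{ij}\right\}\in[0,1].$$

Then $w_{ij}\ge\rho w_{ji}\ge0$ on $\bar\Delta(\gamma)$. Lossless networks have $\rho=1$. If $\gamma<\gamma^*$ on every line, we call $\gamma$ *subcritical*. In that case $\rho>0$, and we set

$$\Lambda=\rho^{-\ell},\qquad w_{\min}=\min_{(i,j)}a_{ij}\cos(\gamma_{ij}+|\phi_{ij}|)>0.$$

### C. Problem Statement

We seek conditions for the six properties introduced in [1].

**Definition 1 (Desired Properties).** Given vectors of tolerances, the properties of a trajectory are:

- (P1) $\dot\theta(t)\to\omega_{\rm syn}\mathbf 1$ for some $\omega_{\rm syn}$.
- (P2) $|v_i(t)|\le\bar\delta_i$ for all $t\ge0$.
- (P3) $|y_{ij}(t)|\le\bar\gamma_{ij}$ for all $t\ge0$.
- (P4) $|p_{e,i}(t)-p_i^*|\le\bar p_i$ for all $t\ge0$.
- (P5) $|\dot p_{e,i}(t)|\le\bar r_i$ for all $t\ge0$.
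- (P6) $\left|\int_0^\infty(p_{e,i}-p_i^*)\,dt\right|\le\bar s_i$.

We call $\Gamma\subseteq\partial S$ an *exit set* of $S\subseteq\mathbb T^n$ if every trajectory that starts in $S$ and leaves it lies in $\Gamma$ at time $\inf\{t\ge0:\theta(t)\notin S\}$. The whole boundary is an exit set. The argument of [1] uses the outward-pointing part of the boundary as an exit set.

With $\gamma_0$ the vector of initial values $|y_{ij}|$, the hypothesis of [1, Theorem 4] reads

$$\Delta(\gamma_0)\subseteq S\subseteq\Delta(\gamma),\qquad\delta_0:=\|v(\theta(0))\|_\infty<\inf_{\theta\in\Gamma}\|v(\theta)\|_\infty.\tag{3}$$

Its conclusion presupposes $\theta(0)\in S$, which we also assume.

## III. Main Theoretical Results

### A. Lyapunov Functions

An ordering of the buses divides $[0,d_{\rm sum})$ into consecutive intervals $I_i$ of length $d_i$. Given $u\in\mathbb R^n$, order the buses by decreasing $u_i$, and let $u^\downarrow$ be the step function equal to $u_i$ on $I_i$. With the convention $0^0=1$, put

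$$\psi(\xi)=\rho^{\lfloor\xi/d_{\min}\rfloor},\qquad\Psi(\sigma)=\int_0^\sigma\psi(\xi)\,d\xi,\qquad\kappa=\frac{d_{\rm sum}}{\Psi(d_{\rm sum})}\ge1.$$

**Definition 2 (Tail Means).** For $\sigma\in(0,d_{\rm sum}]$, let

$$W_\sigma(u)=\frac1{\Psi(\sigma)}\int_0^\sigma\psi(\xi)\,u^\downarrow(\xi)\,d\xi.$$

We write $u\preceq u'$ if $W_\sigma(u)\le W_\sigma(u')$ and $W_\sigma(-u)\le W_\sigma(-u')$ for all $\sigma$.

For $\sigma\le d_{\min}$ we have $W_\sigma(u)=\max_i u_i$, so this family includes the Lyapunov function of [1]. In lossless networks, $\kappa=1$ and $\preceq$ is majorization with weights $d_i$.

**Lemma 3 (Tail Means are Non-Increasing).** Let $u(t)$ be a $C^1$ solution of $d_i\dot u_i=\sum_{j\in\mathcal N(i)} w_{ij}(t)(u_j-u_i)$ on $[t_0,t_1]$, where $w_{ij}\ge\rho w_{ji}\ge0$ on all lines. Then $u(t_1)\preceq u(t_0)$.

*Proof.* Fix $\sigma$, and let $\chi$ equal $\psi$ on $[0,\sigma)$ and zero afterward. Then $\chi$ is non-increasing, and $\chi(\xi+d_{\min})\le\rho\chi(\xi)$.

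For any ordering of the buses, let $\lambda_i$ be the average of $\chi$ over $I_i$. Suppose that $i$ precedes $j$, and let $b$ be the right endpoint of $I_i$. Both intervals have length at least $d_{\min}$, so

$$\lambda_j\le\frac1{d_{\min}}\int_b^{b+d_{\min}}\chi\le\frac\rho{d_{\min}}\int_{b-d_{\min}}^b\chi\le\rho\lambda_i.\tag{4}$$

By the rearrangement inequality, $\Psi(\sigma)W_\sigma(u)$ is the maximum of $\sum_i\lambda_id_iu_i$ over all orderings, and any decreasing ordering attains it. Hence $W_\sigma(u(t))$ is Lipschitz in $t$.

At a time where this function is differentiable, choose a decreasing ordering. The corresponding linear function touches the maximum from below, so their time derivatives agree:

$$\Psi(\sigma)\frac{d}{dt}W_\sigma(u)=\sum_{\substack{\text{lines }(i,j)\\ i\text{ precedes }j}}(\lambda_jw_{ji}-\lambda_iw_{ij})(u_i-u_j).$$

In each term, $u_i\ge u_j$, and (4) gives $\lambda_jw_{ji}\le\rho\lambda_iw_{ji}\le\lambda_iw_{ij}$. The derivative is therefore nonpositive almost everywhere. The same argument applies to $-u$. ∎

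The order controls individual entries, and it also controls total imbalance.

**Lemma 4 (Bounds from the Order).** If $u\preceq u'$, then:

1. $\min_j u'_j\le-W_{d_i}(-u')\le u_i\le W_{d_i}(u')\le\max_j u'_j$ for every $i$.
2. $\|(Du)^+\|_1\le\kappa\|(Du')^+\|_1$ and $\|(Du)^-\|_1\le\kappa\|(Du')^-\|_1$.

*Proof.* Since $u^\downarrow\ge u_i$ on $[0,d_i)$, we have $u_i\le W_{d_i}(u)\le W_{d_i}(u')\le\max_j u'_j$.

For statement 2, let $\sigma=\sum_{i:u_i>0}d_i$, which we may assume is positive. The functions $\psi$ and $u^\downarrow$ are both non-increasing, and $\psi\le1$. Chebyshev's integral inequality gives

$$\frac{\|(Du)^+\|_1}{\sigma}\le W_\sigma(u)\le W_\sigma(u')\le\frac{\|(Du')^+\|_1}{\Psi(\sigma)}.$$

The ratio $\sigma/\Psi(\sigma)$ is non-decreasing, so it is at most $\kappa$. Negating both vectors gives the remaining inequalities. ∎

The next lemma is proved in Appendix A.

**Lemma 5 (Cohesive Trajectories Synchronize).** A trajectory that remains in $\bar\Delta(\gamma)$, with $\gamma\le\gamma^*$, satisfies (P1). If $\gamma$ is subcritical, its frequencies and line angles converge exponentially.

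### B. Set-Theoretic Certificate

**Theorem 6 (Majorization Certificate).** Let $\gamma\le\gamma^*$, let $S\subseteq\Delta(\gamma)$ have exit set $\Gamma$, and let $\theta(t)$ be a trajectory of (1) with $\theta(0)\in S$. Put $v^0=v(\theta(0))$ and

$$\delta_i=\max\{W_{d_i}(v^0),W_{d_i}(-v^0)\}\le\delta_0.$$

Suppose that

$$\text{no }\theta\in\Gamma\text{ satisfies }v(\theta)\preceq v^0.\tag{5}$$

Then:

1. $\theta(t)\in S$ and $v(t)\preceq v^0$ for all $t\ge0$.
2. (P1) holds, with exponential convergence if $\gamma$ is subcritical.
3. (P2) holds at bus $i$ if $\delta_i\le\bar\delta_i$.
4. (P3) holds on line $(i,j)$ if $\gamma_{ij}\le\bar\gamma_{ij}$.
5. (P4) holds at bus $i$ if $d_i\delta_i\le\bar p_i$.
6. (P5) holds at bus $i$ if $\sum_{j\in\mathcal N(i)}a_{ij}(\delta_i+\delta_j)\le\bar r_i$.
7. If $\gamma$ is subcritical and $\omega_{\rm syn}=\omega^*$, then (P6) holds at bus $i$ if
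$$d_i\operatorname{diam}(G)\,\Lambda\,\|(Dv^0)^+\|_1\le w_{\min}\bar s_i.$$

*Proof.* Suppose that $t_1=\inf\{t\ge0:\theta(t)\notin S\}$ is finite. Then $\theta(t_1)\in\Gamma$, and the trajectory lies in $\bar\Delta(\gamma)$ on $[0,t_1]$. Lemma 3 applied to (2) gives $v(t_1)\preceq v^0$, contradicting (5). Thus $\theta(t)\in S$ for all $t$, and Lemma 3 completes statement 1.

Statement 2 follows from Lemma 5, and statement 4 from $S\subseteq\Delta(\gamma)$. Lemma 4 gives $|v_i(t)|\le\delta_i$. Statements 3, 5, and 6 then follow from

$$p_{e,i}-p_i^*=-d_iv_i,\qquad\dot p_{e,i}=\sum_jw_{ij}(v_i-v_j).$$

Statement 7 uses static estimates developed below and is proved in Appendix C. ∎

By Lemma 4, condition (3) implies (5). The same is true of the winding-cell version [1, Theorem 9], since $S$ is arbitrary here. Statements 1–6 therefore contain the corresponding statements of [1].

Statement 7 has a different form from the lossless energy bound of [1], and we do not claim that it is always smaller. Its assumption $\omega_{\rm syn}=\omega^*$ is necessary, because otherwise the integral in (P6) diverges.

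Condition (5) needs no additional measurements, since $\delta_0$ is already computed from $v^0$. Moreover, $\{u:u\preceq v^0\}$ is convex, because each $W_\sigma$ is a maximum of linear functions.

### C. Comparison with Earlier Certificates

Consider a lossless path with $n=2N$ buses, where $N$ is even and $d_i=1$. Line $e$ joins buses $e$ and $e+1$, and its angle is $y_e=\theta_e-\theta_{e+1}$. Let $a_N=1$, and let $a_e=K:=4000$ for $e\ne N$. We have not optimized this constant.

Choose $p^*$ so that the state with $y_N^{\rm s}=0$ and $y_e^{\rm s}=-\pi/6$ for $e\neq N$ has $v=0$. Write

$$g_e=a_e(\sin y_e-\sin y_e^{\rm s}),\qquad g_0=g_{2N}=0,$$

so that $v_i=g_{i-1}-g_i$. For $0<P<1$, start from the state with $g_e=-P$ on every line. Then $v^0=P(e_1-e_n)$, which represents a step in the end-to-end power transfer.

**Theorem 7 (The Improvement is Unbounded).** In this network:

1. Condition (5) holds with $S=\Delta(\gamma^*)$ for every $P<1$.
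2. If $P\ge K/N$, no choice of $\gamma\le\gamma^*$, $S$, and $\Gamma$ satisfies (3).
3. If $P^2\ge2K/(N-1)$, the energy sublevel set through the initial state contains a path from the stable equilibrium to an unstable one.

The proof is in Appendix B. The range in statement 1 is the largest possible, since the initial state belongs to $\Delta(\gamma^*)$ only when $P<1$.

## IV. Exact Guarantees for One-Signed Disturbances

Condition (5) is a nonconvex feasibility problem. In this section and the next, we derive tests that require only power flow solutions. From now on, $\gamma$ is subcritical and the initial state is $\theta^0\in\Delta(\gamma)$.

### A. Groundwork

Define the *mismatch* $q=p^*-p_e(\theta^0)$, using the post-fault parameters. It does not depend on $D$. If a nominal operating point undergoes a step $\Delta p^*$ in its injections, then $q=\Delta p^*$.

We say that $q$ is *safe for $D$* if the trajectory from $\theta^0$ remains in $\bar\Delta(\gamma)$. By Lemma 5, a safe trajectory synchronizes exponentially.

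Let $y^0_{ij}$ be the line angles of $\theta^0$, and set

$$X=\{x\in\mathbb R^n:|y^0_{ij}+x_i-x_j|\le\gamma_{ij}\text{ on all lines}\}.$$

As in [7], we extend the line characteristics monotonically beyond their limits. With $[\,\cdot\,]_{ij}$ denoting projection onto $[-\gamma_{ij},\gamma_{ij}]$, let

$$h_{ij}(\eta)=\int_0^\eta a_{ij}\cos\big([y^0_{ij}+\xi]_{ij}-\phi_{ij}\big)\,d\xi,\qquad H_i(x)=\sum_{j\in\mathcal N(i)}h_{ij}(x_i-x_j).$$

The map $H$ is $C^1$ and globally Lipschitz. On $X$ it equals $p_e(\theta^0+x)-p_e(\theta^0)$. Consequently, $q$ is safe for $D$ if and only if the solution of

$$D\dot x=q-H(x),\qquad x(0)=0,\tag{6}$$

remains in $X$. In that case, $\theta(t)=\theta^0+\omega^*t\mathbf 1+x(t)$.

We have $h_{ij}'(\eta)\ge\rho h_{ji}'(-\eta)>0$ for all $\eta$. Lemma 3 therefore applies to $\dot x$, whether or not $x$ remains in $X$:

$$\dot x(t)\preceq D^{-1}q\qquad\text{for all }t\ge0.\tag{7}$$

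We also need the following static facts, proved in Appendix A.

**Lemma 8 (Static Comparison).** Let $x,x'\in\mathbb R^n$, and let $U$ be a nonempty set of buses.

1. $H(x)-H(x')=L(x-x')$, where $(Lu)_i=\sum_j\bar w_{ij}(u_i-u_j)$, with $\bar w_{ij}\in[w_{\min},a_{ij}]$ and $\bar w_{ij}\ge\rho\bar w_{ji}$. There is a vector $\mu>0$ with $\mu^\top L=0$ and $\mu_i\le\Lambda\mu_j$ for all $i,j$.
2. If $H_i(x)\le H_i(x')$ for all $i\notin U$, then $x-x'$ attains its maximum on $U$.
3. The values $x_i$ for $i\in U$ and $H_i(x)$ for $i\notin U$ can be prescribed arbitrarily, and they determine $x$ uniquely.

### B. Exact Certificate

For each bus $k$, Lemma 8 gives a unique vector $x^k$ with

$$x_k^k=0,\qquad H_i(x^k)=q_i\quad(i\ne k).$$

Thus $x^k\in X$ exactly when the post-fault power flow with slack bus $k$ has a solution in $\theta^0+X$.

**Theorem 9 (Slack-Bus Certificate).** Suppose that $q\ge0$ or $q\le0$. The following are equivalent:

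- (a) $q$ is safe for every $D$.
- (b) $x^k\in X$ for every bus $k$.

If these conditions hold and $q\ge0$, then for all $i,k$,

$$\sup_{D,\;t\ge0}\big(x_i(t)-x_k(t)\big)=x_i^k,\qquad\sup_{D,\;t\ge0}|p_{e,k}(t)-p_k^*|=|q_k-H_k(x^k)|.\tag{8}$$

If $q\le0$, the first supremum is replaced by an infimum.

*Proof.* Let $q\ge0$. By (7) and Lemma 4, $\dot x\ge0$, so $H(x(t))\le q$. Lemma 8(2) with $U=\{k\}$ shows that $x(t)-x^k$ is maximal at $k$. That is,

$$x_i(t)-x_k(t)\le x_i^k\qquad\text{for all }i,k,t,D.\tag{9}$$

If (b) holds, then $y^0_{ik}+x_i(t)-x_k(t)\le\gamma_{ik}$ for both orientations of every line. This proves (a).

Now assume (a). Set $d_k=M$ and $d_i=1$ for $i\ne k$. By Lemma 5, $x(t)-x_k(t)\mathbf 1$ converges to a point $\hat x^M\in X$ satisfying

$$H(\hat x^M)=q-\omega_MD\mathbf 1$$

for some $\omega_M\in\mathbb R$. The set $\{x\in X:x_k=0\}$ is compact, so the $k$-th equation shows that $M\omega_M$ is bounded. Hence $\omega_M\to0$ as $M\to\infty$.

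Every limit point of $\hat x^M$ therefore solves the equations defining $x^k$. It follows that $\hat x^M\to x^k\in X$, which proves (b).

This limit and (9) give the first identity in (8). Since each $h_{kj}$ is increasing, (9) also gives

$$0\le p_k^*-p_{e,k}(t)=q_k-H_k(x(t))\le q_k-H_k(x^k).$$

The same limit gives the second identity. For $q\le0$, we have $\dot x\le0$, and the comparisons are reversed. ∎

For one-signed disturbances, $n$ power flows thus decide the angle constraint exactly, uniformly in $D$. When it holds, they also give the exact worst case for (P4).

The sign assumption cannot be dropped. Take a lossless four-bus path with $\theta^0=0$ and $q=\varepsilon(1,-1,1,-1)$, where $\varepsilon>0$ is small. Every slack solution has zero flow on the middle line, but $\dot x_2(0)\ne\dot x_3(0)$. If the limit on that line is small enough, (b) holds and (a) fails.

## V. Quantifying Robustness

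We now allow arbitrary signs. The *robustness radius* is

$$r(D)=\sup\{r\ge0:\text{every }q\text{ with }\|q\|_1\le r\text{ is safe for }D\}.$$

### A. Transfer Capacities

For each line $(s,k)$, let $z^{sk}$ be the unique vector with

$$z_k=0,\qquad z_s=\gamma_{sk}-y^0_{sk},\qquad H_i(z)=0\quad(i\ne s,k).$$

Define

$$\tau_{sk}=H_s(z^{sk}),\qquad\tau=\min_{(s,k)}\tau_{sk}.$$

The number $\tau_{sk}$ is the extra injection at $s$, balanced at $k$, that brings this line to its limit. In a lossless network, $H$ is the gradient of a convex function, so $\tau$ is obtained from $2m$ strongly convex programs.

The *spare capacity* of the line is $c_{sk}=h_{sk}(\gamma_{sk}-y^0_{sk})>0$. Lemma 8(2), with $x'=0$ and $U=\{s,k\}$, shows that $z^{sk}$ is maximal at $s$. All terms of $H_s(z^{sk})$ are then nonnegative, so

$$\tau\ge c_{\min}:=\min_{(s,k)}c_{sk}.$$

**Lemma 10 (Two-Bus Transfers Dominate).** For every $x\in\mathbb R^n$:

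1. $h_{sk}(x_s-x_k)\le\Lambda\|H(x)^+\|_1$ on every line.
2. If $\Lambda\|H(x)^+\|_1\le\tau$, then $x\in X$.

*Proof.* Fix a line $(s,k)$ and let $b=H(x)$. Choose $x'$ with $x'_s=0$ and $H_i(x')=-b_i^-$ for $i\ne s$. By Lemma 8(2), $x'-x$ is maximal at $s$, so

$$x_s-x_k\le x'_s-x'_k.\tag{10}$$

Lemma 8(1) gives $\mu_s(H_s(x')-b_s)=\sum_{i\ne s}\mu_ib_i^+$. Hence $H_s(x')\le\Lambda\|b^+\|_1$.

Comparison with the zero vector shows that $x'$ is maximal at $s$. Thus $h_{sk}(x'_s-x'_k)\le H_s(x')$, and (10) proves statement 1.

Under the hypothesis of statement 2, $H_i(x')\le H_i(z^{sk})$ for all $i\ne k$. Therefore $x'-z^{sk}$ is maximal at $k$, which means $x'_s-x'_k\le\gamma_{sk}-y^0_{sk}$. Combining this with (10) on every line gives $x\in X$. ∎

**Lemma 11 (Static Obstruction).** If $\hat x\notin X$, then $q=H(\hat x)$ is unsafe for every $D$.

*Proof.* Otherwise, Lemma 5 gives $x'\in X$ and $\omega\in\mathbb R$ with $H(\hat x)-H(x')=\omega D\mathbf 1$. Multiplying by $\mu^\top$ from Lemma 8(1) yields $\omega=0$. By Lemma 8(3), $\hat x-x'$ is a multiple of $\mathbf 1$. Hence $\hat x\in X$, a contradiction. ∎

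### B. The Robustness Radius

**Theorem 12 (Robustness to Arbitrary Mismatches).**

1. The mismatch $q$ is safe for $D$ if $\Lambda(\|q^+\|_1+\kappa\|q^-\|_1)\le\tau$.
2. For every $D$,
$$\frac{\tau}{\kappa\Lambda}\le r(D)\le(1+\Lambda)\tau.$$
Moreover, $\inf_Dr(D)\le\tau$.
3. In a lossless network, all mismatches with $\|q\|_1\le r$ are safe for all $D$ if and only if $r\le\tau$. For each fixed $D$,
$$c_{\min}\le\tau\le r(D)\le2\tau.$$

*Proof.* Along (6), we have $H(x)=q-D\dot x$. By (7) and Lemma 4,

$$\|H(x(t))^+\|_1\le\|q^+\|_1+\|(D\dot x)^-\|_1\le\|q^+\|_1+\kappa\|q^-\|_1.$$

Lemma 10 now proves statement 1, and with it the lower bound in statement 2.

For the upper bounds, choose a line with $\tau_{sk}=\tau$ and a number $r>\tau$. Let $x^k$ be the slack solution for $q=re_s$. By Lemma 8(2), $z^{sk}-x^k$ attains its maximum, which is zero, at $k$.

It cannot also be maximal at $s$, because Lemma 8(1) would then give $\tau-r=H_s(z^{sk})-H_s(x^k)\ge0$. Thus $x^k_s>\gamma_{sk}-y^0_{sk}$, so $x^k\notin X$. By Theorem 9, $re_s$ is unsafe for some $D$. This proves $\inf_Dr(D)\le\tau$.

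Next, Lemma 8(1) with $x'=0$ gives $H(x^k)=re_s-r'e_k$, where $0<r'\le\Lambda r$. By Lemma 11, this mismatch is unsafe for every $D$. Letting $r\downarrow\tau$ gives $r(D)\le(1+\Lambda)\tau$.

Statement 3 is the case $\kappa=\Lambda=1$. ∎

For lossy networks, the gap in statement 2 can be large. It becomes a factor of two if disturbances are measured compatibly with $\preceq$.

**Corollary 13 (Factor Two in Lossy Networks).** Fix $D$. Let $\|\cdot\|$ be a seminorm such that $u\preceq u'$ implies $\|u\|\le\|u'\|$, and let

$$R=\min_{x\in\partial X}\|D^{-1}H(x)\|.$$

Every $q$ with $\|D^{-1}q\|<R/2$ is safe for $D$. For every $R'>R$, some $q$ with $\|D^{-1}q\|<R'$ is unsafe.

*Proof.* If $\|D^{-1}q\|<R/2$, then (6) and (7) give $\|D^{-1}H(x(t))\|\le2\|D^{-1}q\|<R$. The solution therefore never reaches $\partial X$. For the converse, apply Lemma 11 to a point outside $X$ near a minimizer. ∎

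The infinity norm recovers the injection bound that follows from [1, Theorem 12]. The corollary also applies to every seminorm $\max\{W_\sigma(u),W_\sigma(-u)\}$.

### C. Examples

**Example 14 (Line Outages).** In a lossless network at nominal frequency, trip a line that carries power $F$ from one end to the other. Suppose that the graph remains connected. Then $\|q\|_1=2|F|$. If every surviving line has spare capacity at least $2|F|$ in both directions, the transient is safe for all droop coefficients, whatever the size of the network.

**Example 15 (An Unbounded Gain with Fixed Losses).** Join two hubs by a line, and attach $N$ leaves to each. Let $a_{ij}=d_i=1$ and $\phi_{ij}=\phi$, take a uniform subcritical $\gamma$, and let $\theta^0=0$ be a nominal operating point. Here $\ell=3$. Theorem 12(1) certifies every $q\ge0$ with

$$\|q\|_1\le\rho^3\big(\sin(\gamma-\phi)+\sin\phi\big),$$

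and this bound is independent of $N$.

In contrast, [1, Theorem 12] certifies only $\|q\|_\infty=O(1/N)$, for any choice of limits. To see this, increase the angle between the hubs from zero to $\gamma^*$. Meanwhile, offset the leaves of each hub by a common $O(1/N)$ angle that keeps the hub's injection unchanged. All injections change by $O(1/N)$ along this curve, and the curve meets the boundary of every admissible set.

**Example 16 (Losses Can Shrink the Radius Exponentially).** Consider a path with $a_{ij}=1$, $\phi_{ij}=\phi>0$, uniform limits, and $y^0_{i,i+1}=y\in(0,\gamma)$. On a tree $\tau_{sk}=c_{sk}$, so $\tau$ is independent of $n$.

An increase in the power sent on a line raises the power received by at most the fraction

$$\rho_y=\frac{\cos(y+\phi)}{\cos(y-\phi)}<1$$

of that increase. For $q=-\varepsilon e_n$, the condition $x^1\in X$ thus requires $\varepsilon\le\rho_y^{\,n-1}c_{12}$. Theorem 9 gives $\inf_Dr(D)\le\rho_y^{\,n-1}c_{12}$. Hence Theorem 12(3) does not extend to lossy networks, even up to a constant factor.

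## VI. Conclusion

Within the critical arcs, droop control decreases a whole family of rank-weighted frequency means. Using this family strengthens the set-theoretic certificate of [1], by an unbounded factor on some networks. For subcritical limits, we also obtained exact conditions for safety under all droop coefficients in two cases: one-signed disturbances in lossy networks, and $\ell_1$ balls of disturbances in lossless networks.

An exact test for mixed-sign disturbances in lossy networks remains open. Our arguments also rely on first-order dynamics and fixed voltage magnitudes, and they do not cover inertia or voltage transients.

## Appendix A: Proofs of Lemmas 5 and 8

*Proof of Lemma 5.* By Lemma 3, $\max_iv_i$ decreases to a limit $\beta$, and $\min_iv_i$ increases to a limit $\alpha$. Consider the trajectory through an $\omega$-limit point, which exists because $\mathbb T^n$ is compact. This trajectory remains in $\bar\Delta(\gamma)$, and along it $\max_iv_i\equiv\beta$ and $\min_iv_i\equiv\alpha$.

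For some $i$, the analytic function $v_i(t)-\beta$ has uncountably many zeros, so it vanishes identically. Similarly, $v_j\equiv\alpha$ for some $j$. The sum of the line angles along a path from $i$ to $j$ then changes at the constant rate $\beta-\alpha$. This sum is bounded, so $\alpha=\beta$, which proves (P1).

If $\gamma$ is subcritical, the $\omega$-limit point is a synchronous state with all $w_{ij}>0$. Its Jacobian is the negative Laplacian of a strongly connected digraph. Zero is a simple eigenvalue, and all other eigenvalues have negative real part. The state is therefore exponentially stable modulo rotation. The original trajectory enters its basin and converges exponentially. ∎

*Proof of Lemma 8.* Define $\bar w_{ij}$ by averaging $h'_{ij}$ along the segment from $x'$ to $x$. This gives the identity and the weight bounds in statement 1.

By the Markov chain tree theorem [16], a positive left null vector of $L$ is

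$$\mu_i=\sum_{T}\ \prod_{(j\to k)\in T_i}\bar w_{jk}.$$

Here $T$ ranges over the spanning trees of $G$, and $T_i$ is $T$ oriented toward $i$. Changing the root reverses at most $\ell$ lines. Each reversal changes the product by a factor of at most $1/\rho$, so $\mu_i\le\Lambda\mu_j$.

For statement 2, suppose that $u=x-x'$ is maximal at $i\notin U$. Every term of $(Lu)_i$ is nonnegative, while their sum is nonpositive. Hence $u$ is maximal at all neighbors of $i$. By connectedness, repeating this argument reaches $U$.

For statement 3, apply the same argument to $\pm u$. It shows that the principal submatrix indexed by the complement of $U$ is invertible for every Laplacian with weights in $[w_{\min},a_{ij}]$. These matrices form a compact set, so their inverses are uniformly bounded.

Fix $x_U$ and consider the map $\Phi:x_{U^c}\mapsto H_{U^c}(x)$. By statement 1, $\|\Phi(u)-\Phi(u')\|_2\ge c\|u-u'\|_2$ for some $c>0$. Thus $\Phi$ is injective and has closed image. Its Jacobian is invertible, so its image is also open. It is therefore a bijection. ∎

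## Appendix B: Proof of Theorem 7

*Statement 1.* Here $\kappa=1$. If $v(\theta)\preceq v^0$, Lemma 4 gives $\|v^\pm\|_1\le P$. Hence $|g_e|=|\sum_{i\le e}v_i|\le P<1$. It follows that $|\sin y_e|<1$ on every line, so $\theta\notin\partial S$.

*Statement 2.* If (3) held, every trajectory starting in $\Delta(\gamma_0)$ with $\|v\|_\infty\le P$ would remain in $\Delta(\gamma^*)$. We show that this fails for the initial state defined by

$$g_e=\frac KN\min\{e,\,|N-e|,\,2N-e\}.$$

This state has $y_N=0$ and $y_e\in[-\pi/6,0]$ for $e\ne N$, so it lies in $\Delta(\gamma_0)$. It also has $\|v\|_\infty\le K/N\le P$.

Suppose that its trajectory remains in $\Delta(\gamma^*)$. Put $z_e=y_e-y_e^{\rm s}$. Choose $x(t)$ with $\dot x=v$, $x_e-x_{e+1}=z_e$, and $x_N(0)=0$. Define

$$M=\sum_{i\le N}x_i-\sum_{i>N}x_i=\sum_e\min\{e,2N-e\}\,z_e.$$

Initially $z_e\ge g_e/K$, so

$$M(0)\ge\frac2N\sum_{e=0}^Ne\min\{e,N-e\}=\frac{N^2}4.$$

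Since $\dot M=-2g_N\ge-2$, we have $M(t)\ge N^2/8$ for all $t\le T:=N^2/16$.

On the other hand, $|x_i(0)|\le N\pi/6$ gives $\|x(0)\|_2^2\le N^3$. Summation by parts gives

$$\frac d{dt}\|x\|_2^2=-2\sum_eg_ez_e.$$

There is consequently a time $t\le T$ at which $\sum_eg_ez_e\le N^3/(2T)=8N$.

By concavity, the average of the cosine between $-\pi/6$ and any point of $[-\pi/2,\pi/2]$ is at least $\frac12\cos(\pi/6)>0.4$. Hence $g_ez_e\ge0.4Kz_e^2$ for $e\ne N$, while $g_Nz_N\ge0$. At the chosen time,

$$\sum_{e\ne N}z_e^2\le\frac N{200},\qquad\text{so}\qquad\sum_{e\ne N}|z_e|\le\frac N{10}$$

by the Cauchy–Schwarz inequality. Therefore $M(t)\le N(N/10+\pi/2)<N^2/8$, because $N\ge K/P>4000$. This is a contradiction.

*Statement 3.* The energy is $E=\sum_e\int_{y_e^{\rm s}}^{y_e}g_e\,dy$. On each line $e\ne N$, the slope of $g_e$ is at most $K$, so this line initially contributes at least $P^2/(2K)$. The initial energy is thus at least $(N-1)P^2/K\ge2$.

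Starting at the stable equilibrium, increase only $y_N$ from $0$ to $\pi$. Along this path, $E=1-\cos y_N\le2$, and the endpoint is an unstable equilibrium. ∎

## Appendix C: Proof of Theorem 6, Statement 7

Use the notation of Section IV with $\theta^0=\theta(0)$ and $q=Dv^0$. Since $\omega_{\rm syn}=\omega^*$, Lemma 5 shows that $\dot x\to0$ exponentially. Hence $x(t)\to x^\infty$, where $H(x^\infty)=q$.

By Lemma 8(1), $u=x-x^\infty$ solves a system of the form in Lemma 3. Its entries therefore remain between $\min_ju_j(0)$ and $\max_ju_j(0)$. For every $T\ge0$,

$$\left|\int_0^T(p_{e,i}-p_i^*)\,dt\right|=d_i|u_i(T)-u_i(0)|\le d_i\operatorname{osc}(x^\infty).$$

Lemma 10(1) and $h'_{sk}\ge w_{\min}$ give $x^\infty_s-x^\infty_k\le\Lambda\|q^+\|_1/w_{\min}$ on every line. Summing along a shortest path yields

$$\operatorname{osc}(x^\infty)\le\operatorname{diam}(G)\,\Lambda\|q^+\|_1/w_{\min}.$$

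Letting $T\to\infty$ proves the statement. ∎
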